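# Gaussian White Noise and the Information in n Conditionally Independent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A density $p_\theta$ is chosen from a prior, and $n$ conditionally independent observations are drawn from it. We compare the information in this sample with the information in a signal observed in Gaussian white noise. If all the densities lie between constants $a$ and $b$, a sample of Poisson size $n$ lies between white noise experiments of sizes $n/b$ and $n/a$. This holds for every $n$, every prior and every function of the parameter, for both mutual information and squared error, and requires no smoothness. We then consider the white noise experiment with signal $2\sqrt{p_\theta}$, which depends only on the Hellinger metric. It gives the exact asymptotics of $I(\Theta;Y^n)$, in finite or infinite dimension, whenever relative entropy and Hellinger distance agree locally. For $\beta$-Hölder densities on $[0,1]^d$ bounded away from zero, it matches the sample for all functions of the parameter if and only if $\beta>d/4$. In one dimension this is half the smoothness needed for equivalence in Le Cam's sense.

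## 1 Introduction

Suppose that an unknown parameter $\theta$ has been drawn from a prior, and that we see observations $Y^n=Y_1,\ldots,Y_n$ which are independent with density $p_\theta$. The mutual information $I(\Theta;Y^n)$ is the least average redundancy with which the observations can be encoded. Its increments form the Bayes learning curve under logarithmic loss. Its supremum over priors, $C(\Theta;Y^n)$, is the minimax redundancy.

Haussler and Opper [10] bounded $I(\Theta;Y^n)$ between two Laplace transforms, and deduced that in finite dimension its growth is governed by the Hellinger metric. They asked what happens in infinite dimension, and when dimension and sample size grow together. Later work determines growth rates up to constant factors [11, 23, 14]. Exact expansions are known for smooth parametric families [5].

There is one experiment for which the Hellinger metric is all that matters: the observation of $2\sqrt{p_\theta}$ in white noise of intensity $1/n$. The exact form of the question is therefore whether a sample carries the same information as this experiment. We ask this for the whole parameter, and also for an arbitrary function of it, the rest being a nuisance. The second problem includes the estimation of functionals and the testing of one mixture against another. The bounds of [10] do not address it.

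The closest earlier result is Nussbaum's theorem [21] (see also [3]). For $\beta$-Hölder densities on $[0,1]$ that are bounded below, each of the two experiments can asymptotically be simulated from the other if $\beta>1/2$. This fails for $\beta\le1/2$ [4]. Gaussian equivalence of mutual information is also known for particular high-dimensional models [6, 16], and scalar Poisson and Gaussian mixtures are compared in [22].

Our approach does not attempt to simulate one experiment from the other. We exchange them in small pieces and compare what each piece adds to an arbitrary posterior. This is the tensorization argument for the "less noisy" and "more capable" orders of Körner and Marton [15]. The quadratic form of the first order is due to Makur and Polyanskiy [19], and the information gained from a small piece is familiar from [9, 8].

Section 2 gives a comparison valid at every sample size (Theorem 1), and Section 3 illustrates it. Section 4 identifies $I(\Theta;Y^n)$ asymptotically (Theorem 2). Section 5 proves the sharp threshold $\beta=d/4$ for arbitrary functions of the parameter (Theorem 3), and deduces that exact minimax constants agree above it. Section 6 treats the instantaneous information gain.

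## 2 Basic Definitions and Main Result

All spaces are standard Borel, all functions are measurable, and all Hilbert spaces are separable. The densities $p_\theta$ are taken with respect to a $\sigma$-finite measure, which we omit from integrals. Distinct parameters give distinct distributions. As in [10], put

$$\Delta_K(\theta,\theta')=\int p_\theta\ln\frac{p_\theta}{p_{\theta'}},\qquad \Delta_H(\theta,\theta')=2\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2 .$$

For real $n>0$ we consider four experiments.

- $\mathcal S_n$ consists of $\lfloor n\rfloor$ independent observations from $p_\theta$.
- $\mathcal P_n$ consists of a Poisson number of such observations, with mean $n$.
- $\mathcal G_n[x]$, for a map $\theta\mapsto x_\theta$ into a Hilbert space, consists of $x_\theta+n^{-1/2}Z$. Here $Z$ is white noise, with independent standard normal coordinates in an orthonormal basis.
- $\mathcal W_n=\mathcal G_n[2\sqrt p]$, the Hilbert space being $L^2$.

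A subset of a Hilbert space is determined up to isometry by its distances. Hence $\mathcal W_n$ depends only on $\Delta_H$.

For a Hilbert-valued function $f$ of the parameter and an experiment $\mathcal E$, the Bayes risk is

$$R(f|\mathcal E)=\mathbb E\,\|f(\Theta)-\mathbb E(f(\Theta)|\mathcal E)\|^2 .$$

A subscript indicates the prior when necessary.

**Theorem 1** *Suppose that $q_-\le p_\theta\le q_+$ for all $\theta$, where $q_-,q_+$ are positive functions and $\sup_\theta\int p_\theta^2/q_-<\infty$. For every $n$, every prior and every square-integrable $f$,*

$$R\big(f\,\big|\,\mathcal G_n[p/\sqrt{q_-}]\big)\le R(f|\mathcal P_n)\le R\big(f\,\big|\,\mathcal G_n[p/\sqrt{q_+}]\big).$$

*For every function $T$ of $\Theta$,*

$$I\big(T;\mathcal G_n[p/\sqrt{q_-}]\big)\ge I(T;\mathcal P_n)\ge I\big(T;\mathcal G_n[p/\sqrt{q_+}]\big).$$

*The second ordering also holds for the relative entropy and the Hellinger distance between the marginal laws of the data under any two priors.*

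The proof rests on two lemmas. We will also use the standard identity [12]

$$1+\chi^2\big(\mathrm{law}(\zeta+Z),\mathrm{law}(Z)\big)=\mathbb E\,e^{\langle\zeta,\zeta'\rangle},\tag{1}$$

where $\zeta,\zeta'$ are independent copies of a bounded random vector, independent of $Z$.

**Lemma 1** *Let $\sup_\theta\|x_\theta\|<\infty$. As $h\to0$, uniformly over priors $\mu$ and real functions $|f|\le1$,*

$$\mathrm{Var}_\mu f-R_\mu(f|\mathcal P_h)=h\int\frac{\mathrm{Cov}_\mu(f,p_\theta(y))^2}{\mathbb E_\mu p_\theta(y)}+O(h^2),\tag{2}$$

$$\mathrm{Var}_\mu f-R_\mu(f|\mathcal G_h[x])=h\,\|\mathrm{Cov}_\mu(f,x_\theta)\|^2+O(h^{3/2}),\tag{3}$$

$$I_\mu(\Theta;\mathcal P_h)=(h+O(h^2))\,I_\mu(\Theta;Y_1),\tag{4}$$

$$I_\mu(\Theta;\mathcal G_h[x])=\frac h4\,\mathbb E_{\mu\times\mu}\|x_\theta-x_{\theta'}\|^2+O(h^2).\tag{5}$$

Proof: The left sides of (2) and (3) are variances of the posterior mean. The experiment $\mathcal P_h$ contains one observation with probability $h+O(h^2)$, and more with probability $O(h^2)$. One observation $y$ moves the mean of $f$ by $\mathrm{Cov}_\mu(f,p_\theta(y))/\mathbb E_\mu p_\theta(y)$. This gives (2). Equation (4) follows in the same way, since $I(\Theta;Y^j)\le jI(\Theta;Y_1)$.

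For (3), center $f$ and put $L_\theta=\exp(\sqrt h\langle x_\theta,Z\rangle-h\|x_\theta\|^2/2)$. The left side equals $\mathbb E_Z[(\mathbb E_\mu fL)^2/\mathbb E_\mu L]$. In every $L^r$ norm with respect to $Z$, $r<\infty$, we have $L_\theta=1+\sqrt h\langle x_\theta,Z\rangle+O(h)$ uniformly in $\theta$. Also $1/\mathbb E_\mu L\le\mathbb E_\mu(1/L)$ is bounded in these norms. Therefore, in the same norms,

$$\mathbb E_\mu fL=\sqrt h\,\langle\mathrm{Cov}_\mu(f,x_\theta),Z\rangle+O(h),\qquad 1/\mathbb E_\mu L=1+O(\sqrt h).$$

Hölder's inequality gives (3).

For (5), let $\bar x=\mathbb E_\mu x_\theta$. The information equals $\frac h2\mathbb E_\mu\|x_\theta-\bar x\|^2$ minus the relative entropy of the marginal law with respect to the law with signal $\bar x$. By (1), the latter is at most $\ln\mathbb E\exp(h\langle x_\theta-\bar x,x_{\theta'}-\bar x\rangle)=O(h^2)$. □

We call the coefficient of $h$ in (2) or (3) the *risk rate* of the experiment. The coefficient in (4) or (5) is its *information rate*.

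**Lemma 2** *Let each of $\mathcal E_t$ and $\mathcal F_t$ have the form $\mathcal P_{ct}$ or $\mathcal G_{ct}[x]$, with $x$ bounded.*

1. *If $f$ is real and bounded, and the risk rate of $\mathcal E$ is at least that of $\mathcal F$ for every $\mu$, then $R(f|\mathcal E_n)\le R(f|\mathcal F_n)$ for all $n$ and all priors.*
2. *If the information rates are bounded, and that of $\mathcal E$ is at least that of $\mathcal F$ for every $\mu$, then $I(\Theta;\mathcal E_n)\ge I(\Theta;\mathcal F_n)$ for all $n$ and all priors.*

Proof: Let $h=n/k$. By sufficiency, $\mathcal F_n$ is equivalent to $k$ conditionally independent copies of $\mathcal F_h$, and likewise for $\mathcal E_n$. Replace the copies of $\mathcal F_h$ by copies of $\mathcal E_h$ one at a time. At each step, apply Lemma 1 to the posterior given the other $k-1$ pieces. The risk rises, or the information falls, by at most $O(h^{3/2})$. The total, $O(kh^{3/2})$, vanishes as $k\to\infty$. □

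We now prove Theorem 1. The risk rate of $\mathcal G_t[p/\sqrt q]$ is $\int\mathrm{Cov}_\mu(f,p_\theta(y))^2/q(y)$. Since $q_-\le\mathbb E_\mu p_\theta\le q_+$ for every $\mu$, Lemma 2 gives the first assertion for bounded real $f$. Approximation in $L^2$ and summation over coordinates give it in general.

Next, let $Q_0,Q_1$ be the marginal densities of the data under two priors. Adjoin to the parameter a label $B\in\{0,1\}$ that selects the prior, with $P(B=1)=w$. This is allowed because the argument above did not use distinctness of the $p_\theta$. In any experiment,

$$R(B|\mathcal E)=w(1-w)A_w,\qquad A_w=\int\frac{Q_0Q_1}{wQ_1+(1-w)Q_0}.$$

Integration in $w$ gives

$$\int\sqrt{Q_0Q_1}=\frac1\pi\int_0^1\frac{A_w\,dw}{\sqrt{w(1-w)}},\qquad \int Q_1\ln\frac{Q_1}{Q_0}=\int_0^1\frac{1-A_w}{w}\,dw.\tag{6}$$

So the Hellinger distances and relative entropies are ordered as claimed. Finally, $I(T;\mathcal E)$ is the average relative entropy between the law of the data given $T$ and its marginal law. This proves Theorem 1. □

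## 3 Examples

Suppose first that $0<a\le p_\theta\le b$ with respect to a probability measure. Theorem 1 becomes

$$R(f|\mathcal G_{n/a}[p])\le R(f|\mathcal P_n)\le R(f|\mathcal G_{n/b}[p]).\tag{7}$$

For bounded $f$ in a dominated experiment, the minimax quadratic risk is the supremum of the Bayes risks [17]. Hence (7) also holds for minimax risks. Every upper or lower bound for estimating such a functional in white noise is thus a bound for samples, over the same class of densities. To return to a fixed sample size $m$, let $N$ be the size of $\mathcal P_n$ and $\|f\|\le1$, and use

$$P(N\le m)\,R(f|\mathcal S_m)\le R(f|\mathcal P_n)\le R(f|\mathcal S_m)+P(N<m).$$

For a second example, let each observation be a random input $X$ with a label $\pm1$ of conditional mean $\tau g_\theta(X)$. Here $|g_\theta|\le1$ and $0<\tau<1$. Take $q_\pm=(1\pm\tau)/2$. Then $\mathcal P_n$ lies between the experiments $\mathcal G_t[g]$ with $t=n\tau^2/(1+\tau)$ and $t=n\tau^2/(1-\tau)$. There is no error term, so the comparison persists in any joint limit of dimension and sample size.

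The comparison does not extend to arbitrary losses. Take $2m$ equally weighted points, grouped in pairs. Let the density be $1+\theta_j/2$ and $1-\theta_j/2$ on the $j$th pair, where the $\theta_j$ are independent uniform signs. A single observation names a point of density $3/2$ with probability $3/4$. In $\mathcal G_t[p]$ with $t=o(m/\ln m)$, the posterior biases of all the signs tend to zero uniformly in probability, so no rule succeeds with probability above $1/2+o(1)$. Thus (7) cannot be obtained by simulation.

## 4 Mutual information and the Hellinger metric

Let $J(n)=I(\Theta;\mathcal W_n)$. This function is nondecreasing and concave, with $J(0)=0$. It is determined by $\Delta_H$ and the prior.

**Definition 1** *The model is* locally balanced *if, for every $\eta>0$, there is a countable partition of $\Theta$ with finite entropy under the prior, within each cell of which $\Delta_K\le(1+\eta)\Delta_H$.*

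This holds, with finite partitions, if $\Theta$ is totally bounded in the Hellinger metric and $\Delta_K/\Delta_H\to1$ uniformly as $\Delta_H\to0$. In particular it holds for every equicontinuous family of densities on $[0,1]^d$ with a common positive lower bound. In that case the likelihood ratios are close to 1 on cells of small uniform diameter.

**Theorem 2** *If the model is locally balanced, then for every $0<\epsilon<1$,*

$$J((1-\epsilon)n)-o(1)\le I(\Theta;Y^n)\le J((1+\epsilon)n)+o(1).$$

*Hence $I(\Theta;Y^n)/J(n)\to1$ unless the prior is a point mass, and $I(\Theta;Y^n)-J(n)\to0$ if $nJ'(n)$ is bounded. If the partitions can be taken finite and $\Theta$ is infinite, then $C(\Theta;Y^n)$ is asymptotic to the supremum of $J(n)$ over priors.*

The proof compares the two information rates at each point $y$. Define

$$\rho(x,x')=\tfrac12(x-x')\ln(x/x')-2(\sqrt x-\sqrt{x'})^2 .$$

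**Lemma 3** *Let $X,X'$ be independent copies of a nonnegative integrable variable. Put $V=\mathbb E(\sqrt X-\sqrt{X'})^2$ and suppose that $D=\mathbb E\rho(X,X')$ is finite. For an absolute constant $C$,*

$$\Big|\,\mathbb E X\ln\frac X{\mathbb EX}-V\Big|\le C(\sqrt{VD}+D).$$

Proof: By homogeneity take $\mathbb EX=1$. The function $r(t)=\rho(t,1)$ satisfies $r(1)=r'(1)=0$ and $r''(t)=(\sqrt t-1)^2/(2t^2)$. Thus $\rho(x,x')=x'r(x/x')$ is nonnegative and convex, and Jensen's inequality gives $\mathbb Er(X)\le D$.

Let $k(t)=t\ln t-t+1$ and $g(t)=2(\sqrt t-1)^2$. Near $t=1$ we have $r\asymp(t-1)^4$, $g\asymp(t-1)^2$ and $k-g=O(|t-1|^3)$. Outside a neighborhood of 1 we have $k+g\le Cr$. So everywhere

$$|k-g|\le C(\sqrt{gr}+r),\qquad g\le C(\sqrt r+r).$$

With $m=\mathbb E\sqrt X\le1$, we have $\mathbb Eg(X)=4(1-m)$ and $V=2(1-m^2)$. It follows that $\mathbb Eg\le2V$, and

$$0\le\mathbb Eg-V=(\mathbb Eg)^2/8\le CD,$$

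because $\mathbb Eg\le\min\{4,C(\sqrt D+D)\}$. The Cauchy–Schwarz inequality gives $|\mathbb Ek-\mathbb Eg|\le C(\sqrt{VD}+D)$. Since $\mathbb Ek(X)=\mathbb EX\ln X$, the lemma follows. □

Proof of Theorem 2: Let $\mu$ be any prior on a cell where $\Delta_K\le(1+\eta)\Delta_H$, with $\eta$ small. Apply Lemma 3 to $X=p_\theta(y)$ and integrate over $y$. The entropy term integrates to $I_\mu(\Theta;Y_1)$, which is at most $\mathbb E\Delta_K\le8$. Also $\int V=\frac12\mathbb E\Delta_H$, the information rate of $\mathcal W$. Finally,

$$\int D=\mathbb E(\Delta_K-\Delta_H)\le2\eta\int V.$$

By Cauchy–Schwarz the two information rates agree within a factor $1\pm C\sqrt\eta$. Lemma 2 yields

$$I_\mu(\Theta;\mathcal W_{(1-C\sqrt\eta)n})\le I_\mu(\Theta;\mathcal P_n)\le I_\mu(\Theta;\mathcal W_{(1+C\sqrt\eta)n}).\tag{8}$$

The sequence $I_\mu(\Theta;Y^n)$ is concave, nondecreasing and at most $8n$. Jensen's inequality and the Poisson tail bound give, uniformly in $\mu$,

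$$I_\mu(\Theta;\mathcal P_n)\le I_\mu(\Theta;Y^n)\le I_\mu(\Theta;\mathcal P_{(1+\eta)n})+o(1).$$

Let $U$ be the cell containing $\Theta$. In either experiment, $I(\Theta;\mathcal E_n)=I(U;\mathcal E_n)+I(\Theta;\mathcal E_n|U)$. Infinitely many observations determine $U$, and $H(U)<\infty$, so $I(U;\mathcal E_n)\to H(U)$ in both. Averaging over cells and taking $\eta$ small proves the displayed bounds.

The next two assertions follow from the concavity of $J$. For a finite partition, the bounds hold uniformly over priors with $O(1)$ in place of $o(1)$. If $\Theta$ is infinite then $\sup J(n)\to\infty$, and the last assertion follows. □

The hypothesis behind (8) is necessary. If $\mu$ gives mass $w$ to $\theta$ and $1-w$ to $\theta'$, then as $w\to0$ we have $I_\mu(\Theta;\mathcal P_n)/w\to n\Delta_K(\theta,\theta')$ and $I_\mu(\Theta;\mathcal W_n)/w\to n\Delta_H(\theta,\theta')$.

As an infinite-dimensional illustration, let $\theta$ be a Brownian path on $[0,1]$, and observe pairs $(X,\theta(X)+\xi)$ with $X$ uniform. Suppose that both divergences between the laws of $\xi$ and $\xi+t$ are asymptotic to $Ft^2/2$ as $t\to0$. This holds for logistic, Laplace and Cauchy noise, with $F$ the Fisher information.

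Partitions of small uniform diameter and finite entropy exist, because the $\frac14$-Hölder norm of $\theta$ has all moments. On their cells, (5) and Lemma 2 compare $\mathcal W$ with $\mathcal G[\sqrt F\theta]$ within a factor close to 1 in size. (Monotonicity of Gaussian information in the pairwise distances is due to Aishwarya and Li [1].) Hence

$$I(\Theta;Y^n)\sim\frac12\sum_{k\ge1}\ln\Big(1+\frac{nF}{\pi^2(k-\frac12)^2}\Big)=\frac12\ln\cosh\sqrt{nF}\sim\frac{\sqrt{nF}}2 .$$

## 5 Functionals, smoothness and dimension

Theorem 1 covers every function of the parameter, but its Gaussian signal is linear in $p$. Theorem 2 uses $\sqrt p$, but covers only the whole parameter. We now determine when both are possible at once.

Fix $0<a<1<L$. Let $\Theta$ be the set of densities $p\ge a$ on $[0,1]^d$ whose $\beta$-Hölder norm is at most $L$.

**Definition 2** *The* quadratic deficiency *of $\mathcal E$ with respect to $\mathcal F$ is*

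$$\delta(\mathcal E,\mathcal F)=\sup\,\big[R(f|\mathcal E)-R(f|\mathcal F)\big],$$

*where the supremum is over all priors and all Hilbert-valued $f$ with $\|f\|\le1$.*

By (6), the Hellinger affinity of any two mixtures in $\mathcal E$ exceeds that in $\mathcal F$ by at most $O(\sqrt\delta)$. So $\delta$ also controls which composite hypotheses can be tested consistently.

**Theorem 3**

1. *If $\beta>d/4$, then for every $\epsilon>0$,*
$$\delta(\mathcal S_{(1+\epsilon)n},\mathcal W_n)\to0\quad\text{and}\quad\delta(\mathcal W_{(1+\epsilon)n},\mathcal S_n)\to0.$$
2. *If $\beta\le d/4$, then $\liminf_n\delta(\mathcal S_{An},\mathcal W_n)>0$ for every constant $A$.*

For part 1 we localize around a preliminary estimate $p_0$ and apply Theorem 1. The difficulty is the passage from the signal $(p-p_0)/\sqrt{p_0}$ to the signal $2(\sqrt p-\sqrt{p_0})$. Their difference is quadratic in $p-p_0$, and for $\beta<d/2$ it need not be $O(n^{-1/2})$. We therefore cannot discard it. Instead we manufacture it from a small fraction of the data.

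The next lemma is the tool for this. Approximating a signed kernel by a Markov kernel is a device used by Lou, Bresler and Pananjady [18].

**Lemma 4** *Let $k\ge2$. Let $s_1,\ldots,s_k$ be independent random vectors in a Euclidean space, with common unknown mean $s$ and $\mathbb E\|s_i\|^k\le\tau^k\le1$. There is a fixed randomized function of $s_1,\ldots,s_k$ whose law is within total variation $C_k\tau^k$ of $N(s,I)$.*

Proof: Let $\gamma=N(0,I)$ and

$$\Lambda(z)=1+\sum_{j=1}^k\frac1{j!}\,{:}\langle s_1,z\rangle\cdots\langle s_j,z\rangle{:}\,,$$

where the colons denote the Wick product, that is, the projection on the Hermite polynomials of degree $j$. We use three standard facts [13]. A Wick product is multilinear, has mean zero, and has $L^2(\gamma)$ norm at most $\sqrt{j!}\prod_{i\le j}\|s_i\|$. The density of $N(s,I)$ with respect to $\gamma$ is the orthogonal sum $\sum_{j\ge0}{:}\langle s,z\rangle^j{:}/j!$. The $L^k(\gamma)$ norm of a polynomial of degree at most $k$ is at most $C_k$ times its $L^2(\gamma)$ norm.

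By independence, $\mathbb E\Lambda$ is the sum of the terms $j\le k$ of that density. It therefore differs from the density by at most $\tau^{k+1}$ in $L^2(\gamma)$. The negative part of $\Lambda$ satisfies

$$\mathbb E\int\Lambda_-\,d\gamma\le\mathbb E\int|\Lambda-1|^k\,d\gamma\le C_k\,\mathbb E\Big(\sum_{j=1}^k\prod_{i\le j}\|s_i\|\Big)^k\le C_k'\tau^k .$$

Draw the output from the density $\Lambda_+/\int\Lambda_+d\gamma$. Since $\int\Lambda\,d\gamma=1$, its $L^1(\gamma)$ distance from $\Lambda$ is $2\int\Lambda_-d\gamma$. Taking expectations finishes the proof. □

Assume now that $\beta>d/4$. Fix $\kappa>0$ so small that

$$1+\kappa<(1-\kappa)\frac{4\beta}d,\qquad \kappa\Big(1+\frac d{\min(\beta,1)}\Big)<1 .\tag{9}$$

Put $K=n^\kappa$. Divide the cube into equal cubic *bins* of side $h$, with $nh^d\asymp K$. The first condition in (9) says that

$$nKh^{4\beta}\to0.\tag{10}$$

**Lemma 5** *Let $u$ range over functions with $|u|\le CK^{-1/2}$ and with $\beta$-Hölder norm at most $C$ on each bin. For each bin let $Q$ be a known smooth function on a fixed neighborhood of $0$, with $Q(0)=Q'(0)=0$. Suppose that its derivatives of each order are bounded uniformly over bins and $n$. Then for every $\epsilon>0$, the experiment $\mathcal G_n[u+Q(u)]$ can be simulated from $\mathcal G_{(1+\epsilon)n}[u]$ with total variation error $o(1)$, uniformly in $u$.*

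Proof: By adding and subtracting fresh noise, a Gaussian observation can be split into independent portions whose sizes add up to the original size. Changing a signal by $o(n^{-1/2})$ in $L^2$ costs $o(1)$ in total variation. We may thus replace each $Q$ by its Taylor polynomial of a fixed degree $\ell$ with $nK^{-\ell-1}\to0$.

Let $\bar u$ be the $L^2$ projection of $u$ on the functions that are polynomials of degree less than $\beta$ on each bin, and let $w=u-\bar u$. The projection is bounded in the uniform norm, so $\bar u=O(K^{-1/2})$ and $w=O(h^\beta)$. Then

$$Q(u)=Q(\bar u)+Q'(\bar u)w+O(h^{2\beta}),$$

and the remainder is negligible by (10).

Set aside a portion of size $(1+\epsilon/2)n$, and define $A$ by $(1+\epsilon/2)^{-1}+2/A=1$. It suffices to simulate $\mathcal G_{An}[Q(\bar u)]$ and $\mathcal G_{An}[Q'(\bar u)w]$ independently from the remaining data, since the sum of the three observations is then $\mathcal G_n[u+Q(\bar u)+Q'(\bar u)w]$. Fix an integer $k>2/\kappa$, and split the remaining data into $k+2$ portions of size $cn$. Each bin is processed separately, so the outputs in different bins are independent.

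*Unbiased estimates.* In a bin, expand $\bar u$ in polynomials orthonormal for the uniform probability on that bin. The coefficients are $O(K^{-1/2})$. One portion reveals them with independent normal errors of known variance, of order $1/K$. A monomial of degree $j$ in the coefficients has an unbiased estimate, a product of Hermite polynomials, whose $L^r$ norm is $O(K^{-j/2})$ for every finite $r$.

All terms of $Q$ have degree at least 2, and all terms of $Q'$ have degree at least 1. So each portion gives unbiased estimates $\hat Q$ of $Q(\bar u)$ and $\hat g$ of $g=Q'(\bar u)$. These are polynomials of bounded degree on the bin. Their uniform norms are $O(K^{-1})$ and $O(K^{-1/2})$ respectively, in every $L^r$.

*The signal $Q(\bar u)$.* The vector $s=\sqrt{An}\,Q(\bar u)$ lies in a known finite-dimensional subspace of $L^2$ of the bin. Its unbiased estimate $\sqrt{An}\,\hat Q$ has norm of order $\sqrt{nh^d}/K\asymp K^{-1/2}$ in $L^k$. Apply Lemma 4 to the estimates from $k$ portions, and use pure noise in the orthogonal complement. The error is $O(K^{-k/2})$ in each bin, and $O(nK^{-k/2})=o(1)$ in all.

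*The signal $gw$.* Compute $\hat g$ from one further portion. Clip it pointwise to $[-\sqrt{c/A},\sqrt{c/A}]$, and call the result $\tilde g$. By the moment bounds, $\bar g=\mathbb E\tilde g$ differs uniformly from $g$ by $O(K^{-r})$ for every $r$. So it is enough to produce the signal $\bar gw$.

Remove the polynomial component from the last portion, and multiply what remains by $\sqrt{An}\,\tilde g$. Given $\tilde g$, the result is Gaussian with mean $\sqrt{An}\,\tilde gw$. Its covariance operator is known, and by the clipping it is at most the identity. Add independent Gaussian noise to make the covariance equal to the identity. The output in the bin then has the law of

$$\sqrt{An}\,\bar gw+\zeta+Z,\qquad\zeta=\sqrt{An}\,(\tilde g-\bar g)w,$$

with $Z$ independent of $\zeta$. Here $\mathbb E\zeta=0$ and $\|\zeta\|^2=O(Kh^{2\beta})=o(1)$. The linear term in (1) vanishes, so the $\chi^2$ divergence from the law without $\zeta$ is $O(K^2h^{4\beta})$. There are $O(n/K)$ bins. The total relative entropy is therefore $O(nKh^{4\beta})$, which tends to zero by (10). □

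Proof of Theorem 3, part 1: The deficiency $\delta$ obeys the triangle inequality. Estimates may be kept in the unit ball, so losses are at most 4. A simulation with total variation error $\alpha$ therefore gives $\delta\le4\alpha$.

Starting from either experiment, use a portion of size $\epsilon n$ to build an estimate $p_0$ with values in $[a,L]$, constant on cubes of side $h_0=1/\lceil K^{1/\min(\beta,1)}\rceil$. For a sample, use the clipped histogram. For white noise, estimate the average of $\sqrt p$ on each cube, then square and clip. The approximation error is $O(1/K)$, and the uniform random error is $O(\sqrt{\ln n/(nh_0^d)})$ with probability $1-o(1)$. By (9), uniformly in $p$, the density lies with probability $1-o(1)$ in

$$\Theta_0=\{p\in\Theta:\|p-p_0\|_\infty\le K^{-1/2}\}.$$

Condition on $p_0$. Restricting the resulting posterior to $\Theta_0$ changes each Bayes risk by $o(1)$ on average. Moreover, supplying $p_0$ to the other experiment can only lower its risk. It thus suffices to prove the assertion with $\Theta_0$ in place of $\Theta$, uniformly in $p_0$.

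Choose the bins to refine the cubes of side $h_0$, which (9) permits. Put

$$u=\frac{p-p_0}{\sqrt{p_0}},\qquad v=2(\sqrt p-\sqrt{p_0}).$$

On $\Theta_0$ consider the chain

$$\mathcal S\ \longleftrightarrow\ \mathcal P\ \longleftrightarrow\ \mathcal G[u]\ \longleftrightarrow\ \mathcal G[v].$$

Each link can be crossed in either direction at the cost of a factor $1+\epsilon$ in size and $o(1)$ in deficiency. For the first link this follows from concentration of the Poisson distribution. For the second it follows from Theorem 1 with $q_\pm=(1\pm K^{-1/2}/a)p_0$. For the third, note that

$$u=v+\frac{v^2}{4\sqrt{p_0}},\qquad v=2\sqrt{p_0+u\sqrt{p_0}}-2\sqrt{p_0}.$$

Both maps are the identity plus a function $Q$ as in Lemma 5. Both $u$ and $v$ satisfy the hypotheses of that lemma, since $p\ge a$.

Finally, $\mathcal G[v]$ is $\mathcal W$ translated by a known function. As $\epsilon$ is arbitrary, part 1 follows. □

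Part 2 uses the random bumps familiar from lower bounds for quadratic functionals [2, 12]. Smoothness $1/4$ also appears in the nonequivalence example for regression of Efromovich and Samarov [7].

Proof of Theorem 3, part 2: Fix a smooth $\psi$ supported inside the unit cube, with $\int\psi=0$ and $\int\psi^2=1$. Divide the cube into $m\sim Bn$ equal subcubes, where $B$ is a large constant. Let $\psi_j$ be the copy of $\psi$, of the same height, on the $j$th subcube. Since $\beta\le d/4$, there is $c>0$, independent of $m$, such that

$$p_\sigma=1+cm^{-1/4}\sum_j\sigma_j\psi_j$$

belongs to $\Theta$ for all signs $\sigma_j$. Give prior mass $1/2$ to the uniform density, where $f=-1$. Spread the remaining mass evenly over the $p_\sigma$, where $f=1$. If $Q_0,Q_1$ are the two marginal laws of the data, then

$$\mathrm{TV}(Q_0,Q_1)^2\le1-R(f|\mathcal E)=\int\frac{(Q_1-Q_0)^2}{2(Q_0+Q_1)}\le\chi^2(Q_1,Q_0).$$

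For a sample of size $N\le An$,

$$\chi^2=\mathbb E\Big(1+c^2m^{-3/2}\sum_j\sigma_j\sigma_j'\Big)^N-1\le e^{c^4N^2/(2m^2)}-1=O(A^2/B^2).$$

In $\mathcal W_n$, the integral of the observation is normal with variance $1/n$ and mean $2\int\sqrt p=2-\int(\sqrt p-1)^2$. The mean is $2$ for the uniform density, and at most $2-c'm^{-1/2}$ for every $p_\sigma$. Hence $\mathrm{TV}^2\ge c''/B$, with $c''$ independent of $B$. The difference of the two risks is at least $c''/B-O(A^2/B^2)$, which is positive for large $B$. □

Although $\delta$ measures additive errors, part 1 also transfers the exact constants of risks that tend to zero.

**Corollary 1** *Let $\beta>d/4$, and let $f$ be a bounded Hilbert-valued function on any Borel subset of $\Theta$. If its minimax quadratic risk in either $\mathcal S_n$ or $\mathcal W_n$ is positive and regularly varying in $n$, then the ratio of the two minimax risks tends to 1.*

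Proof: Let $\mathcal E,\mathcal F$ be the two experiments in either order. Let $r_{\mathcal E},r_{\mathcal F}$ be the square roots of their minimax risks, and put $r=r_{\mathcal E}(\epsilon n)$.

We first use the median device of [20]. From five portions of $\mathcal E$ of size $\epsilon n$, form estimates with risk at most $2r^2$. Let $\hat f$ be the one at the center of the smallest ball containing three of them. If three estimates lie within $t$ of $f$, then $\|\hat f-f\|\le3t$. Thus $P(\|\hat f-f\|>3t)\le10(2r^2/t^2)^3$, and $\mathbb E\|\hat f-f\|^4\le Cr^4$.

Replacing $f-\hat f$ by zero when its norm exceeds $\lambda r$ changes it by at most $Cr/\lambda$ in $L^2$. For any prior, condition on $\hat f$ and apply Theorem 3 to this truncated function. The square root of a Bayes risk is 1-Lipschitz in $L^2$. Taking the supremum over priors, with $\delta_n=\delta(\mathcal E_{(1+\epsilon)n},\mathcal F_n)$, gives

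$$r_{\mathcal E}((1+6\epsilon)n)\le r_{\mathcal F}(n)+\big(\lambda\sqrt{\delta_n}+2C/\lambda\big)\,r_{\mathcal E}(\epsilon n).\tag{11}$$

Let $\lambda\to\infty$ slowly, so that the bracket tends to zero.

Suppose $r_{\mathcal F}$ is regularly varying with index $-\alpha$, and put $\omega=r_{\mathcal E}/r_{\mathcal F}$. By (11),

$$\omega((1+6\epsilon)n)\le(1+6\epsilon)^\alpha+o(1)+o(1)\,\omega(\epsilon n).$$

Since $\omega$ is bounded on bounded intervals, this recursion shows that it is bounded. Hence $\limsup\omega\le(1+6\epsilon)^\alpha$. With the roles exchanged, (11) gives $\liminf\omega\ge(1+6\epsilon)^{-\alpha}$. Now let $\epsilon\to0$. □

## 6 Instantaneous information gain

Let $I^\Delta(\Theta;Y^n)=I(\Theta;Y^n)-I(\Theta;Y^{n-1})$. In [10] this quantity is evaluated in finite dimension, under the assumption that $nI^\Delta$ has a limit. The next result needs neither assumption. By the identity of Guo, Shamai and Verdú [9],

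$$J'(n)=2R(\sqrt p\,|\mathcal W_n),$$

so it relates the learning curve to an ordinary squared error in white noise.

**Theorem 4** *If the model is locally balanced, then for every $0<\epsilon<1$,*

$$(1-\epsilon)J'((1+\epsilon)n)-o(1/n)\le I^\Delta(\Theta;Y^n)\le(1+\epsilon)J'((1-\epsilon)n)+o(1/n).$$

Proof: Write $I_n=I(\Theta;Y^n)$, and let $k=\lfloor\epsilon n/2\rfloor$ and $\tau=\epsilon^2/10$. By concavity,

$$I_{n+k}-I_n\le kI^\Delta(\Theta;Y^n)\le I_n-I_{n-k}.$$

Apply Theorem 2 with $\tau$ in place of $\epsilon$, and use the concavity of $J$. The right side is at most

$$J((1+\tau)n)-J((1-\tau)(n-k))+o(1)\le(k+2\tau n)J'((1-\epsilon)n)+o(1).$$

The left side is at least

$$J((1-\tau)(n+k))-J((1+\tau)n)-o(1)\ge(k-3\tau n)J'((1+\epsilon)n)-o(1).$$

Dividing by $k$ proves the theorem. □

## 7 Conclusion

When relative entropy and Hellinger distance agree locally, the Hellinger metric and the prior determine $I(\Theta;Y^n)$ with its exact leading constant, however rough the densities are. For Hölder classes they determine the quadratic risk of every functional precisely when $\beta>d/4$. Below that threshold, Theorem 1 still reduces sampling to white noise, with a signal linear in the density.

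Two limitations remain. First, the results on functionals require a positive lower envelope for the densities. Second, the results concern squared error, information and testing. Section 3 shows that Theorem 1 cannot cover all losses, but we do not know whether it extends, up to constants, to losses given by arbitrary metrics.

## References

[1] G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. *International Mathematics Research Notices*, 2025.

[2] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393, 1988.

[3] L. Brown, A. Carter, M. Low, and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Annals of Statistics*, 32:2074–2097, 2004.

[4] L. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26:279–287, 1998.

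[5] B. Clarke and A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statistical Planning and Inference*, 41:37–60, 1994.

[6] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 6:125–170, 2017.

[7] S. Efromovich and A. Samarov. Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statistics and Probability Letters*, 28:143–145, 1996.

[8] A. Gorle and T. Weissman. Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737, 2026.

[9] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. on Information Theory*, 51:1261–1282, 2005.

[10] D. Haussler and M. Opper. General bounds on the mutual information between a parameter and n conditionally independent observations. In *Proc. Conference on Computational Learning Theory*, 1995.

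[11] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25:2451–2492, 1997.

[12] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] Z. Jia, Y. Polyanskiy, and Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. In *Proc. Conference on Learning Theory*, 2023.

[15] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, pages 411–423. North-Holland, 1977.

[16] F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. In *Proc. IEEE Information Theory Workshop*, 2016.

[17] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[18] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

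[19] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. on Information Theory*, 64:5704–5725, 2018.

[20] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24:2399–2430, 1996.

[22] A. Teh and Y. Polyanskiy. Comparing Poisson and Gaussian channels. In *Proc. International Symposium on Information Theory*, 2023.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.
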